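# The Time–Error Tradeoff for Private Linear Queries with Multiple Participations

Claude

*Autonomous unpublished manuscript*

## Abstract

When each example participates once, or in a fixed order across epochs, a near-optimal matrix mechanism for differentially private (DP) linear queries can be found in polynomial time. We determine what is possible when the order is not fixed, as under the minimum-separation rule used in federated learning. Fix the number $k$ of participations and any $t\le k$, and let the number $n$ of steps grow. In time $n^{O(t)}$, the best squared error that can be guaranteed on all workloads is $\sqrt{k/t}$ times that of the optimal factorization, up to factors polylogarithmic in $k$. The upper bound is attained by a matrix mechanism for adaptive streams of vectors. The lower bound applies to every DP algorithm, including offline, nonlinear ones that inspect and clip individual examples. It assumes only the non-uniform Exponential Time Hypothesis (ETH), with no cryptographic or average-case assumption. For mechanisms that see only per-step sums, randomized ETH suffices.

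## 1 Introduction

Choquette-Choo, McMahan, Rush and Thakurta (2023a) extended matrix mechanisms to data that participates many times. They showed that computing sensitivity exactly is then NP-hard. They obtained a tractable design problem by repeating the same data order in every epoch, and named the cost of computing optimal matrices as their main limitation.

A fixed order cannot be enforced when devices choose when to participate (Choquette-Choo et al., 2023b). Must an efficient mechanism then lose accuracy? NP-hardness of sensitivity does not settle this. An approximation might suffice, or a mechanism might avoid sensitivity altogether by clipping each example's effect on the answers and tuning the clipping privately. We show that a loss is unavoidable, and we find its size for each time budget.

**Our Contributions** Errors below are total squared errors, relative to the optimal factorization.

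1) For every participation schema that allows efficient linear optimization, we compute a factorization within a factor $2\pi(1+\sqrt{k/t})$ of optimal in time $n^{O(t)}$ (Thm. 3.2).

2) We construct encoders whose squared sensitivity cannot be approximated within $c\sqrt{k/t}/\log^2k$ in time $n^t$, assuming ETH (Thm. 4.1, Cor. 4.2).

3) We transfer this bound to the error of all mechanisms that see per-step sums (Thm. 5.1), and then to all mechanisms whatsoever (Thm. 5.2). Matching the optimal matrix mechanism within a constant factor therefore takes time $n^{k/\mathrm{polylog}\,k}$. Enumerating all participation patterns takes time $n^{O(k)}$.

**Related work** Nikolov and Tang (2024) compute near-optimal Gaussian noise for any domain that admits approximate quadratic maximization. Our algorithm uses their ellipsoid approach. Our maximization routine extends the $\sqrt k$-approximation for sparse PCA of Chan et al. (2016). For minimum separation, Choquette-Choo et al. (2023b) compute the sensitivity of banded encoders and upper-bound that of general ones. Kalinin et al. (2025) find the order of the optimal error for specific SGD workloads.

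The classical hardness results for private query release assume cryptography and use queries described by circuits (Dwork et al., 2009; Ullman, 2013; Kowalczyk et al., 2016). Ullman and Vadhan (2011) reach simple queries by combining signatures with probabilistically checkable proofs, but require synthetic data as output. Our workload is an explicit matrix, the output is unrestricted, and the assumption is worst-case.

Dinur and Manurangsi (2018) and Guruswami et al. (2025) prove ETH-hardness for constraint problems with few variables and large alphabets. Sensitivity requires a positive semidefinite objective, which those theorems do not provide. We credit further ingredients where they are used.

## 2 Private Linear Queries with Multiple Participations

We follow the framework of Choquette-Choo et al. (2023a). Logarithms are base 2.

**Participation schemas** A *schema* $\Pi$ is a family of subsets of $[n]$, called patterns, each of size at most $k$. We assume it contains all singletons and is closed under subsets. An *example* is an $n\times d$ matrix whose rows have norm at most 1 and whose nonzero rows form a pattern. Neighboring datasets differ by zeroing out one example. The stream $x$ is the sum of the examples. The task is to release $Ax$ for a given invertible lower-triangular *workload* $A$.

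Our lower bounds take $n=kb$ and hold for each of two schemas:

- *Once per epoch:* at most one participation in each of $k$ consecutive epochs of $b$ steps.
- *Minimum separation:* any two participations are at least $b$ steps apart.

A schema is *tractable* if a pattern of maximum weight can be found in polynomial time. Both schemas above are tractable, the second by dynamic programming.

**The benchmark** Let $\mathcal D=\{u\in\{-1,0,1\}^n:\operatorname{supp}u\in\Pi\}$. An encoder $C$ with $X=C^\top C$ has squared scalar sensitivity $S(X)=\max_{u\in\mathcal D}u^\top Xu$. The optimal factorization has loss

$$\mathrm{OPT}(A)=\min\{\operatorname{tr}(A^\top AX^{-1}):X\succ0,\ S(X)\le1\}.\tag{1}$$

For vector contributions, the squared sensitivity is at most $\frac\pi2S(X)$, by the positive semidefinite Grothendieck inequality (Nesterov, 1998).

**Mechanisms** A *mechanism* is any randomized algorithm that receives $A$, $k$, $b$ and the list of examples. It is *aggregate* if it receives $x$ in place of that list. It has *ratio* $\alpha$ if, for all workloads and datasets, its output $\widehat y$ satisfies

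$$\mathbb E\|\widehat y-Ax\|_F^2\le\alpha\,d\,\mathrm{OPT}(A).$$

Our lower bounds use only small inputs, and "time $n^t$" refers to these. They have $d=1$, and the entries of $A$ are multiples of $n^{-2}$ in $[-n,n]$. The data is either at most $n$ examples in $\{0,1\}^n$, or a stream in $\{0,\dots,n\}^n$.

**Complexity assumptions** By sparsification (Impagliazzo et al., 2001), ETH says that for some $\gamma_0>0$, no algorithm decides 3-CNF formulas with $N$ clauses in time $2^{\gamma_0N}$ for all large $N$. Randomized and non-uniform ETH say the same of randomized algorithms and of circuits. By sparsification and the isolation lemma of Calabro et al. (2008), non-uniform ETH implies such a bound even for separating uniquely satisfiable formulas from unsatisfiable ones.

## 3 Near-Optimal Matrices in Limited Time

To approximate sensitivity, we guess $t$ participations of a worst-case example and complete the guess by linear optimization. Proofs are in App. B onwards.

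**Lemma 3.1.** *Let $\Pi$ be tractable and $1\le t\le k$. Given a rational $X\succeq0$, one can find $u\in\mathcal D$ with $u^\top Xu\ge S(X)/(1+\sqrt{k/t})$ in time $(2n)^t$ times a polynomial in the input length.*

**Theorem 3.2.** *Let $\Pi$ be tractable and $1\le t\le k$. Let $\sigma$ be a noise multiplier for which the Gaussian mechanism is $(\varepsilon,\delta)$-DP. Given a rational workload, one can compute, within the same time bound, a matrix mechanism with ratio at most*

$$2\pi\big(1+\sqrt{k/t}\big)\sigma^2.$$

*It is $(\varepsilon,\delta)$-DP for adaptive streams in every dimension $d$.*

**Remark** If the maximal patterns are listed explicitly, as with a fixed epoch order, semidefinite programming approximates $S(X)$ within $\pi/2$. Ratio $O(\sigma^2)$ is then attainable in polynomial time for every $k$. The hardness below comes from the freedom in the order.

## 4 Hard Encoders for Multiple Epochs

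Suppose the columns of a matrix are grouped into $k$ *windows*. A *selection* is a vector with entries in $\{-1,0,1\}$ and at most one nonzero entry per window.

**Theorem 4.1.** *Let $h\ge4$ be a power of two and suppose $g=\lfloor\sqrt{k/h}/60\rfloor\ge1$. For each $N$ there is a nonnegative matrix with $k$ windows, columns of norm at most 1, and at most*

$$Z=2^{O((N/h+h^7)\log^4k)}$$

*rows and columns, with the following property. Given a 3-CNF formula $\varphi$ with $N$ clauses, one can in time $\mathrm{poly}(Z)$ construct this matrix and zero out some columns, obtaining $C_\varphi$ such that:*

1. *If $\varphi$ is satisfiable, there is a 0/1 selection $u_\varphi$ for which $\theta_\varphi=C_\varphi u_\varphi$ has norm 1.*
2. *If $\varphi$ is unsatisfiable, every selection $u$ has $\|C_\varphi u\|^2\le\|u\|_1/(kg)$.*
3. *If $\varphi$ is uniquely satisfiable, every selection $u$ has $\|C_\varphi u-\beta\theta_\varphi\|^2\le\|u\|_1/(kg)$ for some $|\beta|\le\|u\|_1/k$.*

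**The construction** We encode an assignment by polynomials of degree $O(h)$ in eight variables, using routing as in Polishchuk and Spielman (1994). In characteristic two, the classical Cartier decomposition turns every constraint into a pointwise polynomial identity, which can be checked on a hyperplane. Each window is a hyperplane, and each nonzero column is the graph of a solution on it. Squared sensitivity thus measures collisions between solutions, as in Dinur and Steurer (2014). A near-transitivity argument, following Raz and Safra (1997), shows that $k$ false solutions contain only $O(k\sqrt{kh})$ consistent pairs.

**Corollary 4.2.** *Assume ETH. There is $c>0$ such that, for all fixed $k\ge2$ and $1\le t\le k$, no algorithm with running time $n^t$ approximates squared sensitivity within a factor $c\sqrt{k/t}/\log^2k$. This holds even for nonnegative encoders.*

## 5 Lower Bounds for Arbitrary Mechanisms

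The error of an aggregate mechanism on a random stream must hide every possible example. Measuring that error therefore tests whether examples with a large effect exist. The argument draws on Bhaskara et al. (2012) and Edmonds et al. (2020).

**Theorem 5.1.** *Assume randomized ETH. There is $c>0$ such that, for all fixed $k\ge2$ and $1\le t\le k$, no $(1,\frac12)$-DP aggregate mechanism runs in time $n^t$ and has ratio $c\sqrt{k/t}/\log^2k$ for all large $b$.*

A mechanism that sees the examples can evade this test, by waiting until examples with a large effect appear in its input. Our main theorem shows that it obeys the same bound.

**Theorem 5.2.** *Assume non-uniform ETH. There is $c>0$ such that, for all fixed $k\ge2$ and $1\le t\le k$, no $(1,1/k)$-DP mechanism of any kind runs in time $n^t$ and has ratio $c\sqrt{k/t}/\log^2k$ for all large $b$.*

At this privacy level $\sigma^2=O(\log k)$, so Thms. 3.2 and 5.2 match up to a factor $O(\log^3k)$.

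**Hiding the data among decoys** Each example encodes the unique solution of its own formula, and the workload contains many decoy formulas as well. If the decoys are unsatisfiable, part 3 of Thm. 4.1 makes OPT small, so the mechanism must be accurate. If they are satisfiable, the workload says little about the data. A fingerprinting attack (Bun et al., 2014; Dwork et al., 2015; Lyu and Talwar, 2024) then shows that the mechanism must be inaccurate. Its error therefore distinguishes the two kinds of decoy. The two modes resemble lossy functions (Peikert and Waters, 2008). A minimax argument, as in Impagliazzo (1995), takes the place of a cryptographic assumption.

The reductions also allow $k$ to grow.

**Corollary 5.3.** *Under randomized ETH, no polynomial-time $(1,\frac12)$-DP aggregate mechanism has ratio $2^{(\log n)^{1/42}}$ for all $k$ and all large $n$. Under non-uniform ETH, for each $\eta>0$, no polynomial-time $(1,1/k)$-DP mechanism has ratio $(\log n)^{1/2-\eta}$ for all $2\le k\le\log n$ and all large $n$.*

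With unlimited time, the ratios in these two settings are $O(1)$ and $O(\log\log n)$.

## 6 Discussion and Conclusions

Without a fixed participation order, optimal accuracy has a computational price. Dividing the worst-case ratio by $s$ multiplies the exponent of the running time by about $s^2$. Matrix mechanisms attain this tradeoff, up to logarithmic factors in $k$.

The lower bounds have four limitations. They are asymptotic and concern worst-case workloads, so they do not apply to prefix sums or momentum. They do not apply when the realized schedule is public in advance. They do not cover the schema allowing any $k$ steps, although Thm. 3.2 does. Finally, for non-aggregate mechanisms we prove them only for $k$ below roughly $\log n$, so they do not exclude guarantees with additional $\mathrm{polylog}(n)$ factors.

## A Summary of notation

| Symbol | Meaning |
|---|---|
| $n,\ k,\ b$ | Steps, participations, epoch length or separation |
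| $t$ | Exponent of the running time |
| $N$ | Number of clauses |
| $h,\ g$ | Degree parameter and gap of Thm. 4.1 |
| $D,\ q,\ \mathbb K$ | Degree bound, size of the evaluation field, coefficient field |
| $m,\ M$ | Examples and nontrivial queries in a hard instance |

## B Analysis for Sec. 3

### B.1 Proof of Lem. 3.1

The algorithm returns the best of the following candidates. Call its value $L$.

- Take a pattern maximizing $V=\sum_{i\in\pi}X_{ii}$. Choose its signs one at a time, so that each new cross term is nonnegative. This gives $L\ge V$.
- For every sum $y$ of $t$ signed standard basis vectors, take $u(y)\in\mathcal D$ maximizing $u^\top Xy$. This is a maximum-weight problem with weights $|(Xy)_i|$.

Let $u^*$ attain $S=S(X)$, which we may assume is positive, and let $k'\le k$ be its support size. Let $y$ be the sum of $t$ independent uniform samples from $\{u_i^*e_i:u_i^*\ne0\}$. With $p=t/k'$, we have $\mathbb Ey=pu^*$ and $\mathbb E\,y^\top Xy\le p^2S+pV$. By Cauchy–Schwarz,

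$$pS=\mathbb E\,u^{*\top}Xy\le\mathbb E\,u(y)^\top Xy\le\sqrt{L(p^2S+pV)}.$$

Hence $(S/L)^2\le S/L+k/t$, which implies $S/L\le1+\sqrt{k/t}$. ∎

### B.2 Proof of Thm. 3.2

For $\tau>0$, consider the convex set of symmetric matrices

$$\mathcal X_\tau=\{X\succeq I/(4k):\ \operatorname{tr}(A^\top AX^{-1})\le\tau,\ S(X)\le1\}.$$

It lies in the Frobenius ball of radius $n$, since $X_{ii}\le1$. Let $X^*$ solve (1). If $\tau\ge2\,\mathrm{OPT}$, then $\mathcal X_\tau$ contains $X^*/2+Y$ whenever $I/(4k)\preceq Y\preceq I/(2k)$. It therefore contains a ball of radius $1/(8k)$.

Run the ellipsoid method (Grötschel et al., 1988). At a query $X$, test the first two constraints exactly and cut if either fails. Otherwise obtain $u$ from Lem. 3.1. Cut with $uu^\top$ if $u^\top Xu>1$, and accept $X$ if not. Every cut is valid for $\mathcal X_\tau$. So when $\tau\ge2\,\mathrm{OPT}$, some query is accepted within polynomially many steps.

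We have $\|A\|_F^2/n\le\mathrm{OPT}\le k\|A\|_F^2$. Doubling $\tau$ from the lower end gives an accepted $X$ with

$$\operatorname{tr}(A^\top AX^{-1})\le4\,\mathrm{OPT},\qquad S(X)\le1+\sqrt{k/t}.$$

Let $C=X^{1/2}$. In every dimension, its squared sensitivity is at most $\kappa^2=\frac\pi2(1+\sqrt{k/t})$. Release $AC^{-1}(Cx+z)$, where $z$ has independent $\mathcal N(0,\kappa^2\sigma^2)$ entries. The expected squared error is at most $4d\kappa^2\sigma^2\,\mathrm{OPT}$.

For an invertible lower-triangular workload, a Gaussian matrix mechanism calibrated to its sensitivity keeps its DP guarantee on adaptive streams (Denisov et al., 2022, Thm. 2.1; Choquette-Choo et al., 2023a, Thm. 2.2). ∎

## C Analysis for Sec. 4

Write $h=2^\ell$ and $D=24h$. Let $q$ be the least power of two with $q\ge\sqrt{Dk}$. Since $k\ge3600h$, we have $3D\le q\le k\le q^2$. Let $\mathbb K$ be the smallest field containing $\mathbb F_h$ and $\mathbb F_q$, so that $\log|\mathbb K|\le\log^2k$. Polynomials are over $\mathbb K$ in the variables $\xi=(\xi_1,\dots,\xi_8)$, and we use multi-index notation.

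### C.1 From formulas to polynomial identities

**Lemma C.1.** *From $\varphi$ one can efficiently construct a system of polynomial equations, with coefficients in $\mathbb K[\xi]$, in $R=O((N/h^8+1)\ell^2)$ unknown polynomials of degree at most $D$. Its solutions are in bijection with the satisfying assignments of $\varphi$. Substituting any polynomials of degree at most $D$ into an equation gives degree at most $3D$. The number $R$ depends only on $N$ and $h$.*

*Proof.* **Shifts as identities.** Every polynomial has a unique decomposition $F=\sum_{e\in\{0,1\}^8}\xi^eF_e^2$. For $\tau\in\mathbb F_h^8$ define

$$\Phi_\tau F=\sum_e(\xi+\tau)^{eh/2}F_e,\qquad\Psi_\tau=\Phi_\tau^{\,\ell}.$$

If $\deg F\le D$, then $\deg\Phi_\tau F\le D/2+4h\le D$. We can take the $F_e$ and the intermediate results as unknowns. The relation $F'=\Psi_\tau F$ is then expressed by equations with $O(\ell)$ auxiliary unknowns, all uniquely determined by $F$. These equations have degree at most $2D+8$ after substitution.

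The map $\Phi_\tau$ is additive and satisfies $\Phi_\tau(Q^2F)=Q\,\Phi_\tau F$. Induction on $s\le\ell$ gives

$$\Phi_\tau^s(c\,\xi^i)=c^{1/2^s}(\xi+\tau)^{(i\bmod2^s)h/2^s}\,\xi^{\lfloor i/2^s\rfloor},$$

because the middle factor is a square when $s<\ell$. In particular,

$$\Psi_\tau(c\,\xi^i)=c^{1/h}(\xi+\tau)^{i\bmod h}\,\xi^{\lfloor i/h\rfloor}.\tag{2}$$

Call a polynomial *reduced* if its coefficients lie in $\mathbb F_h$ and its individual degrees are below $h$. Reduced polynomials correspond bijectively to functions $\mathbb F_h^8\to\mathbb F_h$. Eq. (2) has three consequences.

(a) $\Psi_0U=U$ if and only if $U$ is reduced. Indeed, $\Psi_0$ lowers every exponent that is at least $h$ and fixes the others, and $c^{1/h}=c$ exactly when $c\in\mathbb F_h$.

(b) If $U$ is reduced, then $\Psi_\tau U=U(\xi+\tau)$.

(c) If $E$ has coefficients in $\mathbb F_h$ and individual degrees below $3h$, then $E$ vanishes on $\mathbb F_h^8$ if and only if $\Psi_0^2E=0$. Indeed, $\Psi_0$ preserves the values on $\mathbb F_h^8$. One application leaves exponents at most $h+1$, and a second leaves exponents below $h$.

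**Laying out the formula.** Place the literal occurrences in the slots of an array with rows indexed by $\mathbb F_h^8$ and $W=3\lceil N/h^8\rceil$ columns. Each clause occupies three consecutive slots of a row, and we repeat a clause to fill the array. Let $\varsigma$ be a permutation of the slots whose cycles are the occurrences of each variable.

Satisfying assignments correspond to arrays $w$ over $\mathbb F_h$ that meet three conditions:

- $w^2=w$ entrywise;
- $\prod_j(w_j-s_j)=0$ over the slots of each clause, where $s_j$ is the value making the literal true;
- $w=w\circ\varsigma$.

**Routing.** Identify the rows with $\mathbb F_2^{8\ell}$. Then $\varsigma$ is a product of $16\ell+1$ layers, each of which keeps every slot in its row or moves it to the row shifted by one fixed vector (Beneš, 1964).

To see this, pair slots that differ only in the first bit of their row. The union of this matching and its preimage under $\varsigma$ is bipartite. One layer of swaps sends the two color classes to the two halves of the array. A last layer of swaps delivers each slot within its destination pair. In between, the halves are permuted separately, so we recurse on both in parallel. The base case permutes slots within rows.

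Thus $w=w\circ\varsigma$ holds exactly when there are arrays $w=w^0,\dots,w^{16\ell+1}=w$ with

$$w^s(p)=P_s(p)\,w^{s-1}(p)+P'_s(p)\,w^{s-1}(p+\tau_s)$$

for every row $p$. Here $P_s(p)$ and $P_s'(p)$ are known 0/1 matrices. The intermediate arrays are determined by $w$.

**The system.** Represent each column of each array by an unknown, required to be reduced using (a). Obtain its shift using (b), and represent known functions of $p$ by their reduced polynomials. Each of the $O(W\ell)$ constraints now says that a sum $E$ of products of at most three reduced polynomials vanishes on $\mathbb F_h^8$. Since $\deg E\le D$, we may introduce an unknown equal to $E$ and impose (c).

This uses $O(W\ell^2)$ unknowns, all determined by the assignment. Every equation has degree at most $3D$ after substitution. ∎

### C.2 Solutions on hyperplanes

Identify $\mathbb F_q^8$ with the univariate polynomials $p$ of degree at most 3 over $\mathbb F_{q^2}$. Choose distinct $\omega_1,\dots,\omega_k\in\mathbb F_{q^2}$, and put $\lambda_i(p)=\operatorname{Tr}_{\mathbb F_{q^2}/\mathbb F_q}p(\omega_i)$. By interpolation, any four of these linear forms are independent over $\mathbb F_q$, and hence over $\mathbb K$. Let $H_i=\ker\lambda_i\subset\mathbb F_q^8$.

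A *candidate* in window $i$ is an $R$-tuple of elements of degree at most $D$ in $\mathbb K[\xi]/(\lambda_i)$, which is a polynomial ring in seven variables. It is a *label* if it satisfies the system of Lem. C.1 in that ring. A label is *honest* if it is the restriction of a solution. Labels in windows $i\ne j$ are *consistent* if they agree modulo $(\lambda_i,\lambda_j)$.

**Lemma C.2.** *Take $s$ dishonest labels in distinct windows, and join the consistent pairs. This graph has at most $qs+\frac Dq\binom s2$ edges.*

*Proof.* **Cliques have at most $3D$ vertices.** We first glue pairwise consistent labels $f_1,f_2,\dots$, one coordinate at a time, renumbering the windows to match. Suppose $F$ has degree at most $D$ and restricts to $f_1,\dots,f_j$.

Modulo $\lambda_{j+1}$, the difference $f_{j+1}-F$ is divisible by the pairwise non-proportional forms $\lambda_1,\dots,\lambda_j$. It therefore equals $Q\lambda_1\cdots\lambda_j$, where $Q=0$ or $\deg Q\le D-j$. Lift $Q$ and add this product to $F$. The result has degree at most $D$ and restricts to $f_1,\dots,f_{j+1}$.

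Now substitute the glued tuple into any equation. The result has degree at most $3D$ and is divisible by the linear form of each vertex of the clique. With more than $3D$ vertices it must be zero. The tuple would then be a solution, and the labels would be honest.

**Non-adjacent vertices have at most $D$ common neighbors.** Let $f_i$ and $f_j$ be inconsistent. Some coordinate of $f_i-f_j$ is nonzero in $\mathbb K[\xi]/(\lambda_i,\lambda_j)$. It has degree at most $D$ and is divisible by the linear form of every common neighbor. By four-wise independence, these forms are nonzero and pairwise non-proportional in this ring.

**Counting edges.** We use induction on $s$. If a vertex has degree at most $q$, delete it. Otherwise $s>q\ge3D$, so the graph is not complete. Take a vertex that has a non-neighbor, let $U$ be its closed neighborhood, and let $U'$ be the remaining vertices. Each vertex of $U'$ has at most $D$ neighbors in $U$. So at most $D|U'|\le\frac Dq|U||U'|$ edges cross. Adding the inductive bounds for $U$ and $U'$ proves the claim. ∎

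### C.3 Proof of Thm. 4.1

For a candidate $f$ in window $i$, let $c_f$ be $q^{-7/2}$ times the indicator of

$$\{(p,f(p)):p\in H_i\}\subset\mathbb F_q^8\times\mathbb K^R.$$

This is a unit vector. For labels in distinct windows, $\langle c_f,c_{f'}\rangle=1/q$ if they are consistent. Otherwise it lies in $[0,D/q^2]$, by the Schwartz–Zippel lemma on the intersection of their hyperplanes.

Put $\Lambda=k+k(k-1)/q\ge k^2/q$. The matrix has one column $c_f/\sqrt\Lambda$ per candidate, and $C_\varphi$ zeroes out those that are not labels. There are at most $k|\mathbb K|^{R(D+1)^7}$ columns and $q^8|\mathbb K|^R$ rows, which gives the bound on $Z$. Since $q<2\sqrt{24hk}$,

$$6/\Lambda\le6q/k^2\le1/(kg).\tag{3}$$

The $k$ restrictions of a solution give vectors $c_1,\dots,c_k$ with Gram matrix $(1-\frac1q)I+\frac1q\mathbf 1\mathbf 1^\top$. Their sum has squared norm $\Lambda$, which proves part 1.

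By Lem. C.2, a signed sum of the vectors of $s\le k$ dishonest labels in distinct windows has squared norm at most

$$s+\frac2q\Big(qs+\frac{Ds^2}{2q}\Big)+\frac{Ds^2}{q^2}\le5s.$$

Together with (3), this proves part 2.

For part 3, let $u$ select $s_1$ honest and $s_2$ dishonest labels. Let $u_i$ be its coefficient on the unique honest label of window $i$, and put $\beta=\frac1k\sum_iu_i$. The Gram matrix above gives $\|\sum_i(u_i-\beta)c_i\|^2\le s_1$. Therefore

$$\Lambda\|C_\varphi u-\beta\theta_\varphi\|^2\le(\sqrt{s_1}+\sqrt{5s_2})^2\le6\|u\|_1,$$

and (3) completes the proof. ∎

### C.4 Parameters and proof of Cor. 4.2

Fix $\gamma\in(0,1)$ and let $N\to\infty$. We allow $k\ge2$ and $t$ to depend on $N$, subject to

$$t\log k\le N^{1/40}.\tag{4}$$

Set $b=2^{\lfloor\gamma N/t\rfloor}$ and $n=kb$. Then $n^{O(t)}=2^{O(\gamma N)}$, with a constant independent of $\gamma$. For small $\gamma$, deciding formulas at this cost contradicts the relevant form of ETH.

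Let $h$ be the least power of two that is at least $\Gamma t\log^4k$, for a large constant $\Gamma=\Gamma(\gamma)$. By (4), $th^7\log^4k=o(N)$. So $Z\le b^{1/4}$ for large $N$. Whenever $g\ge1$, we also have

$$g=\Omega_\gamma\big(\sqrt{k/t}/\log^2k\big).\tag{5}$$

**Placing the windows.** Suppose each window has at most $w$ columns and $kw\le b$. Place window $i$ in the $w$ steps following step $(i-1)(b+w)$, and put zero columns elsewhere. Window $i$ then lies inside epoch $i$, and different windows are more than $b$ steps apart. Under either schema, every selection lies in $\mathcal D$, and every $u\in\mathcal D$ restricts to a selection.

With this placement, $C_\varphi$ has squared sensitivity at least 1 if $\varphi$ is satisfiable, and at most $1/g$ otherwise. This proves Cor. 4.2 when $g\ge2$. In the remaining cases $\sqrt{k/t}/\log^2k=O_\gamma(1)$, and the statement is vacuous for small $c$. ∎

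## D Analysis for Sec. 5

### D.1 Hard workloads

We use two Gaussian bounds (Davidson and Szarek, 2001). A standard Gaussian $z\in\mathbb R^M$ has $\|z\|^2\le4M$ except with probability $e^{-M/2}$. For $n_1\ge n_2$, the singular values of a standard Gaussian $n_1\times n_2$ matrix lie within $\sqrt{n_2}+s$ of $\sqrt{n_1}$ except with probability $2e^{-s^2/2}$.

Taking $X=A^\top\Sigma^{-1}A$ in (1) shows that, for $\Sigma\succ0$,

$$(Au)(Au)^\top\preceq\Sigma\ \text{ for all }u\in\mathcal D\quad\Longrightarrow\quad\mathrm{OPT}(A)\le\operatorname{tr}\Sigma.\tag{6}$$

**Small gaps.** The workload $\operatorname{diag}(1,n^{-2},\dots,n^{-2})$ has $\mathrm{OPT}\le3$, by (6) with $\Sigma=2e_1e_1^\top+2n^{-2}I$. On one of the neighboring streams $0$ and $e_1$, any $(1,\frac12)$-DP mechanism errs by at least $\frac12$ with probability at least $\frac18$. Every ratio is thus at least $1/96$. By decreasing $c$, we may assume $g\ge10^4$.

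Keep the parameters of App. C.4. By (5), it suffices to rule out ratio $\alpha\le10^{-10}g$. Put

$$m=kN^2,\qquad M=gm.$$

Then $M=b^{o(1)}$ and $|\mathcal D|\le(2n+1)^k=e^{o(M)}$.

**Tables.** A *table* has $J\le\sqrt b$ cells. Cell $\nu$ holds a formula $\varphi_\nu$ and a real matrix $G_\nu$ with $M$ rows. Form

$$B=[\,G_1C_{\varphi_1}\mid\cdots\mid G_JC_{\varphi_J}\,].$$

Merge the $i$-th windows of all cells in a fixed order, and place the windows as in App. C.4. We may take $w\le b^{3/4}$, so $kw+M\le b$. The windows therefore end before the last $M$ steps.

Let $A$ be $n^{-2}I$ plus the matrix that has $B$ in its last $M$ rows, with entries rounded to multiples of $n^{-2}$ and truncated to $[-n,n]$. This workload is invertible and lower triangular. We identify $\mathbb R^M$ with the last $M$ coordinates. For the Gaussian tables below, truncation occurs with probability $o(1)$. When it does not occur,

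$$\|Au-Bu\|\le n^{-2}(\sqrt k+k\sqrt M)\le1/n\qquad\text{for all }u\in\mathcal D.\tag{7}$$

### D.2 Proof of Thm. 5.1

Given $\varphi$, build a table of $J=4M$ cells, each holding $\varphi$ and an independent standard Gaussian matrix. The rounded workload can be sampled in polynomial time to within total variation distance $o(1)$. Run the mechanism on a uniformly random $x\in\{1,\dots,100k\}^n$, which is a sum of single-step examples. Let $r$ be the last $M$ coordinates of $\widehat y-Ax$. Accept if $\|r\|^2>M^2/2000$.

**If $\varphi$ is unsatisfiable.** By part 2 of Thm. 4.1, each $Bu$ is Gaussian with covariance at most $I_M/g$. A union bound gives $\|Bu\|^2\le4M/g$ for all $u\in\mathcal D$, with probability $1-o(1)$. By (7), we may apply (6) with $\Sigma=(8M/g)I_M+2n^{-2}I$. This gives $\mathrm{OPT}\le9M^2/g$. By Markov's inequality, we accept with probability at most $18000\alpha/g+o(1)<1/32$.

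**If $\varphi$ is satisfiable.** Let $u_\nu$ be the selection $u_\varphi$ in cell $\nu$, and let $v_\nu$ be the last $M$ coordinates of $Au_\nu$. The vectors $Bu_\nu$ are independent standard Gaussians. By the singular value bound and (7), with probability $1-o(1)$,

$$\frac1J\sum_\nu v_\nu v_\nu^\top\succeq\frac1{16}I_M.\tag{8}$$

Fix such a workload. The streams $x$ and $x+u_\nu$ are neighbors, and their laws are within total variation distance $0.01$. Hence, for every set $T$,

$$\Pr[r\in T]\le e\big(\Pr[r+v_\nu\in T]+0.01\big)+\tfrac12.$$

For a direction $\psi$, put $\Delta=|\langle v_\nu,\psi\rangle|$ and $T=\{y:|\langle y,\psi\rangle|<\Delta/2\}$. Since $r+v_\nu\in T$ implies $r\notin T$, we obtain $\Pr[|\langle r,\psi\rangle|\ge\Delta/2]\ge1/8$.

Suppose we accept with probability at most $1/16$, and let $\Sigma=\mathbb E[rr^\top\mathbf 1_{\text{reject}}]$. Then $\psi^\top\Sigma\psi\ge\Delta^2/64$ for every $\psi$ and $\nu$. So $\Sigma$ is invertible and $v_\nu^\top\Sigma^{-1}v_\nu\le64$. Averaging and using (8) gives $\operatorname{tr}\Sigma^{-1}\le1024$. By Cauchy–Schwarz, $\operatorname{tr}\Sigma\ge M^2/1024$, which contradicts $\operatorname{tr}\Sigma\le M^2/2000$.

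The two acceptance probabilities thus differ by a constant. Repeating the test decides $\varphi$ in randomized time $n^{O(t)}$, contradicting randomized ETH. ∎

### D.3 Proof of Thm. 5.2

In addition to (4), assume $kt\le N/\log N$. Put $a=g/10^4\ge1$ and $K=\lfloor b^{1/4}\rfloor$. Note that $ag\le g^2\le k$. Fix arbitrary distributions $\mathcal Y$ on uniquely satisfiable formulas and $\mathcal U$ on unsatisfiable formulas, each with $N$ clauses.

**Two experiments.** The table has cells $(j,\kappa)\in[m]\times[K]$.

1. Draw $\mu\sim\mathcal N(0,\frac amI_M)$ and independent uniform $\kappa_1,\dots,\kappa_m\in[K]$. The cells $(j,\kappa_j)$ are *data cells*, and the others are *decoys*.
2. Draw the formulas independently. Data cells use $\mathcal Y$. Decoys use $\mathcal U$ in Experiment 0 and $\mathcal Y$ in Experiment 1.
3. Draw independent standard Gaussian matrices $G_\nu^0$. Put $G_\nu=G^0_\nu$ in decoys and $G_\nu=G_\nu^0+\mu\theta_{\varphi_\nu}^\top$ in data cells.
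4. Let example $j$ be the selection $u_{\varphi_\nu}$ in the cell $\nu=(j,\kappa_j)$. Run the mechanism.

The image of example $j$ under $B$ is $\mu+z_j$, where $z_j=G_\nu^0\theta_{\varphi_\nu}$. The $z_j$ are standard Gaussians, independent of each other and of $\mu$. Let $\mathcal E$ be the event $\|\widehat y-Ax\|^2\le amM/32$.

**Lemma D.1.** *In Experiment 0, $\Pr[\mathcal E]\ge1-1/600$ for large $N$.*

*Proof.* Fix $u\in\mathcal D$, and let $u_\nu$ be its part in cell $\nu$. Write $C_{\varphi_\nu}u_\nu=\beta_j\theta_{\varphi_\nu}+y_\nu$ in the $j$-th data cell, and $C_{\varphi_\nu}u_\nu=y_\nu$ in a decoy. By Thm. 4.1, we can arrange that $\sum_j|\beta_j|\le1$ and $\sum_\nu\|y_\nu\|^2\le1/g$. Then

$$Bu=\sum_j\beta_jz_j+\sum_\nu G^0_\nu y_\nu+\chi\mu,$$

where $|\chi|\le k$ because the columns have norm at most 1.

The following bounds hold with probability $1-o(1)$, simultaneously for all $j$ and $u$:

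$$\|z_j\|^2\le4M,\qquad\Big\|\sum_\nu G^0_\nu y_\nu\Big\|\le2\sqrt m,\qquad k\|\mu\|\le2k\sqrt{ag}\le\sqrt m.$$

By (7), we may then apply (6) with

$$\Sigma=3\Big(\sum_jz_jz_j^\top+9mI_M+n^{-2}I\Big).$$

This gives $\mathrm{OPT}\le40mM$. By Markov's inequality, $\Pr[\mathcal E^c]\le1280\alpha/a+o(1)<1/600$. ∎

**Lemma D.2.** *In Experiment 1, every $(1,1/k)$-DP mechanism has $\Pr[\mathcal E]<1-1/300$ for large $N$.*

*Proof.* Suppose otherwise. Let $z=\sum_jz_j$ and $s=m\mu+z$, so that $s\sim\mathcal N(0,(1+a)mI_M)$. Put $\rho^2=8amM$. Let $y$ be the projection of the last $M$ coordinates of $\widehat y$ onto the ball of radius $\rho$.

If $\mathcal E$ and (7) hold and $\|s\|\le\rho$, then $\|y-s\|^2\le amM/8$. In general, $\|y-s\|^2\le4\max(\rho^2,\|s\|^2)$. The event $\|s\|>\rho$ has probability at most $e^{-M/2}$. Therefore

$$\mathbb E\|y-s\|^2\le\Big(\frac18+\frac{32}{300}+o(1)\Big)amM\le\frac14\,\mathbb E\|s\|^2.\tag{9}$$

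**Accuracy forces correlation.** Let $T_j=\langle y,z_j\rangle$. Given the table and the data positions, the posterior of $\mu$ depends only on $s$. The conditional mean of $z$ is thus $s/(1+a)$. By (9) and Cauchy–Schwarz,

$$\frac1m\sum_j\mathbb ET_j=\frac{\mathbb E\langle y,s\rangle}{m(1+a)}\ge\frac{\mathbb E\|s\|^2}{2m(1+a)}=\frac M2.\tag{10}$$

**Decoys hide an absent example.** Define $y^{(j)}$ like $y$, with the same workload but with example $j$ zeroed out. Put $T_j'=\langle y^{(j)},z_j\rangle$. We claim that $\mathbb E(T_j')^2\le2\rho^2$.

Let $\mathbb E_0$ refer to the experiment in which the term $\mu\theta^\top$ is omitted from row $j$ of the table. Every formula is uniquely satisfiable, so each cell $\nu=(j,\kappa)$ has a vector $w_\kappa=G_\nu\theta_{\varphi_\nu}$. Under $\mathbb E_0$ these are independent standard Gaussians, independent of $\mu$.

Adding the omitted term to cell $(j,\kappa)$ multiplies the density by

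$$L_\kappa=\exp\big(\langle\mu,w_\kappa\rangle-\|\mu\|^2/2\big).$$

The input that produces $y^{(j)}$ depends on $\kappa_j$ only through the table. Consequently,

$$\mathbb E(T_j')^2=\mathbb E_0\big[y^{(j)\top}Qy^{(j)}\big]\le\rho^2\,\mathbb E_0\|Q\|_2,\qquad Q=\frac1K\sum_\kappa L_\kappa(w_\kappa-\mu)(w_\kappa-\mu)^\top.$$

Given $\mu$, the summands are independent with mean $I_M$. Hence

$$\mathbb E_0\|Q-I_M\|_F^2\le\frac1K\,\mathbb E_0\big[L_1^2\|w_1-\mu\|^4\big]=\frac1K\,\mathbb E_0\big[e^{\|\mu\|^2}\|w_1+\mu\|^4\big].$$

We have $\mathbb Ee^{2\|\mu\|^2}=(1-4a/m)^{-M/2}\le e^{4ag}\le e^{4k}$ and $\mathbb E_0\|w_1+\mu\|^8=O(M^4)$. By Cauchy–Schwarz, the right side is $O(e^{2k}M^2/K)$. This is $o(1)$, because $\log K=\Omega_\gamma(N/t)$ and $kt=o(N)$. The claim follows.

**Privacy limits correlation.** Applying DP for each fixed table, dataset and $\mu$ gives $\Pr[T_j>\tau]\le e\Pr[T_j'>\tau]+1/k$. Integrating over $0\le\tau\le L$ gives, for any $L>0$,

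$$\mathbb ET_j\le e\,\mathbb E|T_j'|+\frac Lk+\frac{\mathbb ET_j^2}L.$$

The singular value bound gives

$$\frac1m\sum_j\mathbb ET_j^2\le\frac{\rho^2}m\,\mathbb E\big\|[z_1\cdots z_m]\big\|_2^2\le\frac{5\rho^2M}m=40aM^2.$$

Choose $L=M\sqrt{40ak}$ and average over $j$. Since $a/k\le a/g=10^{-4}$,

$$\frac1m\sum_j\mathbb ET_j\le4eM\sqrt{a/g}+2M\sqrt{40a/k}<\frac M4.$$

This contradicts (10). ∎

**From the mechanism to a circuit.** The two lemmas hold uniformly in $\mathcal Y$ and $\mathcal U$. Switch the decoy distribution from $\mathcal U$ to $\mathcal Y$ one cell at a time. Some step lowers $\Pr[\mathcal E]$ by at least $1/(600mK)\ge1/n$. By averaging, we can preserve this gap while fixing everything except that cell's formula, including the mechanism's coins. The cell must be a decoy under this fixing.

The indicator of $\mathcal E$ is now a function $F(\varphi)$ computed by a circuit of size $n^{O(t)}$. The dataset, the rest of the workload, and the rounded column of every candidate in the free cell are hard-wired. The circuit zeroes out the candidates that are not labels for $\varphi$, runs the mechanism, and evaluates the error. It needs no satisfying assignment of $\varphi$.

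So for every pair $(\mathcal Y,\mathcal U)$, some circuit of this size has $\mathbb E_{\mathcal U}F-\mathbb E_{\mathcal Y}F\ge1/n$. Consider the finite game in which one player chooses such a circuit and the other chooses a uniquely satisfiable $\varphi$ and an unsatisfiable $\varphi'$. The payoff is $F(\varphi')-F(\varphi)$. Its expectation depends only on the marginals of $(\varphi,\varphi')$, so the game has value at least $1/n$.

By the minimax theorem, one distribution over circuits has expected payoff at least $1/n$ against every pair. There are $2^{O(N\log N)}$ formulas. By Hoeffding's inequality and a union bound, a threshold of $O(n^2N\log N)$ sampled circuits separates all uniquely satisfiable formulas from all unsatisfiable ones. Its size is $n^{O(t)}=2^{O(\gamma N)}$, contradicting non-uniform ETH. ∎

### D.4 Proof of Cor. 5.3

Let the mechanism run in time $n^t$ for a constant $t$. Then $\log n=\Theta(N)$ in the reductions above.

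In App. D.2, take $k=2^{\lfloor N^{1/41}\rfloor}$. Condition (4) holds, and by (5) the excluded ratio $10^{-10}g$ exceeds $2^{(\log n)^{1/42}}$ for large $N$.

In App. D.3, take $k=\lfloor N/(t\log N)\rfloor$, which is at most $\log n$ for large $N$. Both conditions on $k$ hold, and the excluded ratio is $(\log n)^{1/2-o(1)}$. ∎
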